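# Multilevel LU and QR factorizations within a depth-independent constant of the communication lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grigori, Jacquelin and Khabou gave LU and QR algorithms for platforms with several levels of parallelism. Their communication bounds exceed the lower bounds by products of logarithms over the levels, and their QR algorithm triples the usual arithmetic. We remove these overheads for platforms whose branching factors are powers of two and whose $P$ processing elements have $\Theta(n^2/P)$ words of memory each. For any fixed $\varepsilon>0$, and under a divisibility condition on $n$, we factor an $n\times n$ matrix with $(4/3+\varepsilon)n^3/P$ flops for QR and $(2/3+\varepsilon)n^3/P$ for LU. Bandwidth and latency are within a constant factor of the lower bounds at every level, and this constant depends only on $\varepsilon$. The QR algorithm is backward stable. The LU algorithm applies to nonsingular matrices, pivots deterministically by rows, and has growth factor $n^{O(\log n)}$ in exact arithmetic.

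**Keywords:** QR, LU, hierarchical platforms, communication avoiding algorithms, lookahead.

## 1 Introduction

A large computer is made of nested groups of processors, and each level of nesting has its own latency and bandwidth. Any of these levels can be the bottleneck of a factorization. One therefore wants an algorithm that is efficient at all of them, with guarantees that do not deteriorate when levels are added.

For one level of parallelism, lower bounds on communication were established in [2, 3]. CAQR [4] and CALU [5] meet them up to polylogarithmic factors. In the BSP model, Tiskin [6] avoids these factors for *generic pairwise elimination*, which includes Givens QR and elimination with pairwise pivoting. The same costs were recently obtained for the Bruhat decomposition [7]. With more memory, bandwidth can be reduced further at the price of latency [6, 8].

For hierarchical machines, Dongarra et al. [9] adapt elimination trees to clusters of multicores. Bilardi et al. [10] introduced network-oblivious algorithms, for matrix multiplication among other problems, and Chowdhury et al. [11] treat Gaussian elimination without pivoting in that setting. The best multilevel bounds we know for QR and pivoted LU are those of Grigori, Jacquelin and Khabou [1], in their Hierarchical Cluster Platform (HCP) model. With $l$ levels and branching factors $P_1,\dots,P_l$, their ML-CAQR performs about $4n^3/P$ flops. At the deepest level, its bandwidth and latency bounds exceed the lower bounds by factors of order $l\prod_j\log P_j$ and $l\prod_j\log^3P_j$. For ML-CALU they report a factor $l^2\prod_{j\ge2}\log P_j$, and the stability of its two-dimensional variant is supported by experiments. On a deep platform these factors are polynomial in $P$: if every $P_j$ is 4, then $\prod_j\log_2P_j=\sqrt P$.

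In the first part of this paper we reorganize pairwise elimination so that it loses only an absolute constant at every level, for any depth, when the $P_j$ are powers of two. A recursion that loses a constant factor per level cannot achieve this. We instead run the updates of all block sizes concurrently, each on data that is out of date by an amount proportional to its size.

In the second part we derive two factorizations with lookahead, LA-QR and LA-LU. The latter relies on a rule that chooses pivot rows through an elimination without interchanges, and returns a true factorization $\Pi A=LU$ with a quasi-polynomial bound on growth in exact arithmetic. Neither algorithm uses any parameter of the platform other than $P$.

## 2 One schedule for all levels of a Hierarchical Cluster Platform

We use the model of [1]. Processing elements (PEs) are the nodes of level 1, and a node of level $k+1$ consists of $P_k\ge2$ nodes of level $k$. There are $P_k^*=\prod_{j=k}^lP_j$ nodes of level $k$, and $P=P_1^*$. Such a node has memory $M_k=M_1P/P_k^*$ and sends messages of at most $B_k\le M_k$ words.

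**Communicating under the HCP model.** When two nodes of level $r$ communicate, each of their subnodes communicates with its counterpart, the subnode with the same local coordinates. If each PE sends $w$ words, then for every $k\le r$ a node of level $k$ sends $wP/P_k^*$ words in $\lceil wP/(P_k^*B_k)\rceil$ messages. We round up so that short messages are fully charged. Disjoint pairs of nodes communicate in parallel.

Let $F$ count flops along the critical path, and let $W_k$ and $S_k$ count words and messages at level $k$. The running time is at most $\gamma F+\sum_k(\beta_kW_k+\alpha_kS_k)$.

**Lower bounds on communication.** For classical algorithms with three nested loops and $M_1=\Theta(n^2/P)$, the bounds of [1] are
$$W_k=\Omega\!\left(\frac{n^2}{\sqrt{P_k^*}}\right),\qquad S_k=\Omega\!\left(\frac{n^2}{B_k\sqrt{P_k^*}}\right).\tag{1}$$
Optimality in this paper always refers to (1). **All constants hidden in $O(\cdot)$ below are absolute.**

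**Theorem 1.** *Let $P_1,\dots,P_l$ be powers of two, and let $N$ be the least power of two with $N^2\ge P$. Let $K$ be a power of two and $n\ge2$ a multiple of $KN$. Let $A\in\mathbb R^{n\times n}$ be distributed block-cyclically in tiles of order $n/(KN)$, and be nonsingular in the case of LU. Then LA-QR and LA-LU use $O(n^2/P)$ words per PE, and*
$$F_{\rm QR}\le\Big(\frac43+O(1/K)\Big)\frac{n^3}{P},\qquad F_{\rm LU}\le\Big(\frac23+O(1/K)\Big)\frac{n^3}{P}.$$
*At every level $k$, both algorithms satisfy*
$$W_k=O\!\left(\frac{Kn^2}{\sqrt{P_k^*}}\right),\qquad S_k=O\!\left(\frac{Kn^2}{B_k\sqrt{P_k^*}}+K^3\sqrt{P_k^*}\right).$$

Since $B_k\le M_k=O(n^2/P_k^*)$, we have $\sqrt{P_k^*}=O(n^2/(B_k\sqrt{P_k^*}))$. Taking $K=\Theta(1/\varepsilon)$ therefore matches both bounds in (1), up to a factor depending only on $\varepsilon$. Stability is treated in Theorems 7 and 8.

If $N^2=2P$, each PE simulates two. This adds a fictitious level with free communication and leaves the stated bounds unchanged. We assume from now on that $P=N^2$, with $N=2^d$.

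**The schedule.** Give each PE coordinates $(u,v)\in[0,N)^2$ and the binary address $u_dv_d\cdots u_1v_1$. Do so in such a way that a node of level $k$ consists of the PEs sharing the leading $\log_2P_k^*$ bits. The bits $u_i,v_i$ have *rank* $i$. A *cluster* of side $2^j$ consists of the PEs sharing all bits of rank above $j$. A *tile* is a $b\times b$ matrix.

We use two kinds of steps.

- In a *compute step*, each PE performs $O(b^3)$ flops.
- In an *exchange* along a bit, each PE sends $O(b^2)$ words to the PE whose address differs in that bit. It may also copy data and compare integer keys. An exchange is a set of disjoint HCP communications between counterparts.

The *sweep* $\sigma_j$ is the sequence of exchanges along $u_j,v_j,\dots,u_1,v_1$. Let $\Lambda_0$ be one compute step, and set
$$\Lambda_j=\sigma_j\,\Lambda_{j-1}\,\sigma_j\,\Lambda_{j-1}\,\sigma_j.\tag{2}$$
An algorithm *fits in* $\Lambda_j$ if its steps form a subsequence of $\Lambda_j$. Algorithms on disjoint clusters that each fit in $\Lambda_j$ also fit in it together.

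Consider an operation on $O(1)$ matrices of $O(s)\times O(s)$ tiles, defined for all $s=2^j$. We call it *regular* if it can be performed inside a cluster of side $s$, with $O(b^2)$ words per PE, by an algorithm that fits in $\Lambda_{j+O(1)}$. Tile $(u,v)$ is stored on the PE with local coordinates $(u\bmod s,v\bmod s)$.

A sequence of $O(1)$ regular operations is regular. It also suffices to give an algorithm for a cluster of side $O(s)$, since reducing coordinates modulo $s$ makes each PE simulate $O(1)$ others.

Copying $O(b^2)$ words per PE from one subcluster to another of the same side changes all addresses by the same exclusive-or. One sweep does this without congestion. A *rearrangement* is a set of $O(1)$ such copies, and it also takes one sweep.

**Lemma 2.** *The following operations on matrices of $s\times s$ tiles are regular.*

1. *The update $C\leftarrow C\pm AB$, with $2sb^3$ flops on the critical path.*
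2. *Transposition, reversal of the tile rows, and broadcast of each diagonal tile along its tile row.*
3. *Sorting the rows by integer keys, each key being known to all PEs that hold part of its row.*
4. *Any recursive operation consisting of a regular operation, two independent instances of half the size, and another regular operation, if a one-tile instance takes $O(b^3)$ flops and $O(b^2)$ words. Triangular inversion is an example.*

The proof uses standard hypercube algorithms and is given in the Appendix.

## 3 Multilevel algorithms

This section describes the algorithms and proves them correct in exact arithmetic. Section 4 places them on the machine.

### 3.1 Pairwise elimination with lookahead at every scale

Let $A$ have $\nu\times\nu$ tiles, indexed from 0, where $\nu$ is a power of two. Let $g$ map two tiles to a $2b\times2b$ matrix, called a *gate*, using $O(b^3)$ flops and $O(b^2)$ words. Pairwise elimination, in the spirit of [6], starts from $X=A$ and proceeds as follows.

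> For $k=0,\dots,\nu-2$ (pass $k$), and for $i=\nu-1,\dots,k+1$, multiply tile rows $i-1,i$ of $X$ on the left by $g(X_{i-1,k},X_{i,k})$.

The output is the product $E$ of all gates, together with $EA$.

As in the ordering of Sameh and Kuck [12], give gate $(i,k)$ the time $t=2k-i$, so that $-\nu<t<\nu$. Gates with the same time act on disjoint rows. Gates that share a row have $|i-i'|\le1$, so their times respect the sequential order.

Let $G_t$ be the product of the gates of time $t$. Index tiles by $\mathbb Z^2$, extending $A$ by zero and $G_t$ by the identity. Put $X(t)=A$ for $t\le-\nu$ and $X(t)=G_tX(t-1)$. For a *scale* $j\ge0$, write $h=4^j$ and
$$E_j[a]=G_{ah}G_{ah-1}\cdots G_{(a-1)h+1}.$$
The nonzero tiles of $E_j[a]$ lie within distance $h$ of the diagonal. Such banded products also drive the strip recursion of [7]. Computing them at all scales concurrently is analogous to delay-free convolution with blocks of increasing length [13].

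**Cells.** There is a cell $(j,x)$ for each scale $j$ and each $x\in\mathbb Z$. Its parent is $(j+1,\lfloor x/4\rfloor)$. Associate with it the intervals of tile indices
$$I^e=\big[(16x-e)h,\ (16x+16+e)h\big),$$
$$C(p)=\big[(8x+\lfloor p/2\rfloor-4)h,\ (8x+\lfloor p/2\rfloor+12)h\big).$$
The *state* of the cell at step $p\in\mathbb Z$ consists of

- the rows $I^0$ of $E_j[p-10],\dots,E_j[p-2]$;
- its *window*, the submatrix of $X((p-2)h)$ with rows $I^4$ and columns $C(p)$.

A state has $O(h^2)$ tiles. One step of a cell lasts as long as four steps of its children. With $q=\lfloor p/4\rfloor$, the cell is updated by the identities
$$E_j[p-1]=E_{j-1}[4p-4]\,E_{j-1}[4p-5]\,E_{j-1}[4p-6]\,E_{j-1}[4p-7]\quad(j\ge1),\tag{3}$$
$$X((p-1)h)=E_j[p-1]\,E_j[p-2]\cdots E_j[4q-7]\;X\big((q-2)4h\big).\tag{4}$$

**Lemma 3.** *The state of $(j,x)$ at step $p+1$ can be computed from*

- *the states of $(j,x-1),(j,x),(j,x+1)$ at step $p$,*
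- *the states of their twelve children at step $4p$, if $j\ge1$, and*
- *the window of the parent of $(j,x)$ at step $q$.*

*For $j\ge1$ this takes $O(1)$ products and sums of blocks of $(h/4)\times(h/4)$ tiles. For $j=0$ it takes $O(b^3)$ flops.*

*Proof.* Let $j\ge1$. The intervals $I^0$ of the three cells cover $I^{16}$, and so do those of the twelve children. Rows $I^4$ of (3) require only rows $I^5$ of its factors. The children store these rows for all indices from $4p-10$ to $4p-2$.

Since $4q\ge p-3$, formula (4) has at most ten factors $E_j[a]$, all with $a\ge p-10$. Its rows $I^4$ require rows $I^4$ of the leftmost factor, which we just computed. They also require at most rows $I^{13}$ of the other factors, which the three cells store, and rows $I^{14}$ of $X((q-2)4h)$. The parent's window is part of this last matrix, and its rows contain $I^{16}$.

For the columns, let $y=\lfloor x/4\rfloor$ and $w=32y+2q$. Then
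$$C(p+1)\subseteq[(w-4)h,(w+38)h),$$
while the parent's columns contain $[(w-16)h,(w+46)h)$. All data are therefore available. All intervals have length $O(h)$ and endpoints divisible by $h/4$, which gives the operation count.

For $j=0$, first evaluate (4) without its leftmost factor $G_{p-1}$. This gives $X(p-2)$ on $I^5\times C(p+1)$. A gate $(i,k)$ of time $p-1$ that touches $I^4$ has $16x-4\le i\le16x+20$. Its two rows lie in $I^5$, and its column $k=(p-1+i)/2$ satisfies
$$8x+\tfrac{p-5}{2}\le k\le8x+\tfrac{p+19}{2},$$
so $k\in C(p+1)$. We can thus evaluate these $O(1)$ gates and finish (4). ∎

### 3.2 Multilevel QR factorization

Let $g(Y,Z)$ be the transpose of the full Householder orthogonal factor of $\binom YZ$. Pairwise elimination then makes $A$ upper triangular except in the last diagonal tile, which one more local QR handles. We call this *basic QR*. It returns the orthogonal factor explicitly, and it applies to tall matrices after appending zero columns.

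To obtain the right leading constant, we use basic QR only on panels. Let $m=n/K$ and $b=m/N$. View $A$ as $K\times K$ *blocks* of order $m$, each spread over the whole machine with one tile per PE. Write the active part of the current block column as $\binom{A_1}{A_2}$, where $A_1$ is one block. LA-QR processes this panel as follows.

1. Factor $A_2=VR_2$, with $V^TV=I_m$, by a flat tree of basic QR factorizations of two stacked blocks. Form $V$ by applying their orthogonal factors in reverse order. If $A_2$ is one block, factor it directly.
2. Factor $\binom{A_1}{R_2}=Z\binom R0$ by basic QR.
3. With $Y=\operatorname{diag}(I_m,V)$, replace the trailing matrix $T$ by $T+Y\big((Z^T-I)(Y^TT)\big)$.

Since $Y^TY=I$, the matrix $\Omega=I+Y(Z-I)Y^T$ is orthogonal. Its transpose maps the panel to $\binom R0$, and step 3 computes $\Omega^TT$. The last panel is a single block and is factored by basic QR. As usual, $Q$ is kept in factored form, here through the pairs $(V,Z)$ and the last orthogonal factor.

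### 3.3 Multilevel LU factorization

**Selecting rows without interchanges.** Let $V\in\mathbb R^{r\times t}$ have orthonormal columns, with $1\le t<r$. Set
$$z=\frac1{r+1},\qquad H=VV^T,\qquad H'=(1-2z)H+zI.$$
Run Gaussian elimination without interchanges on $H$ and $H'$ simultaneously. At step $i$, let $a$ and $a'$ be the two current diagonal entries.

> If $a>a'$, *select* $i$ and use the pivots $a$ and $a'$. Otherwise *reject* $i$ and use the pivots $a-1$ and $a'-1$.

Subtracting 1 from rejected pivots comes from Poulson's sampler for determinantal point processes [14], where the decisions are random. The comparison with $H'$ makes them deterministic, in the spirit of derandomized volume sampling [15]. Sequential methods give somewhat sharper bounds than the next lemma [16]. The advantage of this rule is that each decision needs only two diagonal entries.

**Lemma 4.** *All pivots are nonzero, and exactly $t$ indices are selected. Let $V_1$ and $V_2$ be the selected and rejected rows of $V$. Then $V_1$ is nonsingular, and $\Gamma=V_2V_1^{-1}$ satisfies $\|\Gamma\|_F\le r\sqrt{\mathrm e-1}$. In particular, $1+\|\Gamma\|_2\le2r$.*

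*Proof.* Initially $0\prec H'\prec I$, and each step preserves this property for the remaining matrix. Indeed, selection replaces the trailing submatrix by a Schur complement of $H'$, which is positive definite and no larger. Rejection does the same to $I-H'$.

Hence $0<a'<1$ at every step. The pivots satisfy either $a>a'>0$ or $a-1\le a'-1<0$. If $D$ is the diagonal indicator matrix of the rejected indices, multiplying the pivots gives
$$|\det(H-D)|\ge|\det(H'-D)|>0.\tag{5}$$

Complete $V$ to an orthogonal matrix $[V\ W]$, and list the selected rows first. Then
$$(H-D)[V\ W]=\begin{pmatrix}V_1&0\\0&-W_2\end{pmatrix},\qquad
(H'-D)[V\ W]=\begin{pmatrix}(1-z)V_1&zW_1\\-zV_2&-(1-z)W_2\end{pmatrix}.$$
The first matrix is nonsingular, so $V_1$ and $W_2$ have full column rank. Counting rows shows that both are square. Orthogonality gives $W_1W_2^{-1}=-\Gamma^T$. Multiplying the second matrix by the inverse of the first and using (5), we obtain
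$$1\ge\det\begin{pmatrix}(1-z)I&z\Gamma^T\\-z\Gamma&(1-z)I\end{pmatrix}
=(1-z)^r\det\Big(I+\frac{\Gamma^T\Gamma}{r^2}\Big)\ge\frac1{\mathrm e}\Big(1+\frac{\|\Gamma\|_F^2}{r^2}\Big).\qquad∎$$

**Selection is a pairwise elimination.** Use the tiles $\operatorname{diag}(H_{uv},H'_{uv})$, of order $2b$, and reverse the order of the tile rows. Given such a tile $Z$, run the rule on its two diagonal blocks. Let $\varphi(Z)$ be $Z$ with 1 subtracted at the rejected diagonal positions of both blocks. Take
$$g(Y,Z)=\begin{pmatrix}0&I\\I&-Y\varphi(Z)^{-1}\end{pmatrix}.$$

In pass $k$, the bottom tile row travels unchanged up to position $k$. The other active rows move down by one. In columns beyond $k$, they receive the Schur complement update for the modified pivot tile.

By induction, pass $k$ performs steps $kb+1,\dots,(k+1)b$ of the rule, and Lemma 4 shows that $\varphi(Z)$ is invertible. The final diagonal tiles are the unmodified pivot tiles, from which the decisions are recomputed locally.

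**Basic LU.** Given a nonsingular matrix of order $r\ge2$, compute by QR an orthonormal basis $V$ of its first $\lfloor r/2\rfloor$ columns. Apply the rule and move the selected rows to the top. The leading block $A_{11}$ is now nonsingular, and $A_{21}A_{11}^{-1}=\Gamma$. Compute $\Gamma$ from a QR factorization of $V_1$ and a triangular inversion.

The two factorizations
$$\Pi_1A_{11}=L_1U_1,\qquad\Pi_2(A_{22}-\Gamma A_{12})=L_2U_2$$
are *independent*, and we compute them recursively. They combine as
$$\begin{pmatrix}\Pi_1&\\&\Pi_2\end{pmatrix}\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}
=\underbrace{\begin{pmatrix}I&0\\\Pi_2\Gamma\Pi_1^T&I\end{pmatrix}\begin{pmatrix}L_1&\\&L_2\end{pmatrix}}_{L}
\begin{pmatrix}U_1&L_1^{-1}\Pi_1A_{12}\\0&U_2\end{pmatrix}.\tag{6}$$
Permutations are stored here as dense matrices. Inside a single tile the recursion continues sequentially, in $O(b^3)$ flops and $O(b^2)$ words.

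**LA-LU.** With the blocks of Section 3.2, each panel is processed as follows.

1. Run a binary tournament on the blocks of the panel, as in [5], but with the following match. Compute a thin QR factorization of the two stacked blocks, and apply the selection rule to its orthonormal factor. Sort the two entire block rows so that the selected rows occupy the upper one, which advances. Rows carry their original indices.
2. Factor the winning block as $\Pi_1A_{11}=L_1U_1$ by basic LU. Apply $\Pi_1$ to the stored part of $L$ in that block row. Form $A_{21}U_1^{-1}$ and $L_1^{-1}\Pi_1A_{12}$.
3. Subtract the product of these two matrices from $A_{22}$.

By Lemma 4, the two blocks in a match equal, up to row order, $\binom I\Gamma$ times the winner. This holds even if they are rank deficient, and $\|\binom I\Gamma\|_2\le4m$. There are at most $\log_2K$ rounds, so the panel equals $ZA_{11}$ for some $Z$ with $\|Z\|_2\le(4m)^{\log_2K}$. The panel has full column rank. Thus $A_{11}$ is nonsingular and
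$$\|A_{21}A_{11}^{-1}\|_2\le(4m)^{\log_2K}.\tag{7}$$

## 4 Performance models

We first compute the cost of the schedule, and then show that the algorithms fit in it.

**Lemma 5.** *With $m=Nb$, a regular operation on the whole machine costs*
$$F=O\Big(\frac{m^3}P\Big),\qquad W_k=O\Big(\frac{m^2}{\sqrt{P_k^*}}\Big),\qquad S_k=O\Big(\frac{m^2}{B_k\sqrt{P_k^*}}+\sqrt{P_k^*}\Big).$$

*Proof.* The operation fits in $\Lambda_{d+c}$ with $c=O(1)$. This schedule contains $2^{d+c}$ compute steps, giving $F=O(Nb^3)$. It contains $3\cdot2^{d+c-j}$ sweeps $\sigma_j$, so a bit of rank $i$ is used fewer than $6\cdot2^{d+c-i}$ times.

Level $k$ is involved only in exchanges along the leading $\log_2P_k^*$ bits. Their ranks satisfy $2^{d-i}<\sqrt{P_k^*}$. Summing a geometric series gives $O(\sqrt{P_k^*})$ such exchanges. In each, a node of level $k$ sends $O(m^2/P_k^*)$ words in $O(1+m^2/(B_kP_k^*))$ messages. ∎

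### 4.1 Pairwise elimination

**Theorem 6.** *Pairwise elimination is regular.*

*Proof.* Let $\mathcal T(j,x,p)$ be the tree consisting of the state of $(j,x)$ at step $p$ and, if $j\ge1$, the trees $\mathcal T(j-1,y,4p)$ of its four children. Store it on a cluster of side $h=4^j$ as follows. For $j=0$ the single PE holds the state. For $j\ge1$ the root state occupies the fourth quadrant, and the four subtrees occupy the four subclusters of side $h/4$ in the first quadrant. Each PE holds part of at most one state, hence $O(b^2)$ words.

*The recursive procedure.* Advance$(j,x,p)$ runs on a cluster of side $h$ and returns $\mathcal T(j,x,p+1)$. Its input is the three trees $\mathcal T(j,x',p)$ with $|x'-x|\le1$, superimposed on the cluster, and the parent's window at step $\lfloor p/4\rfloor$, held with the root states. For $j=0$ it is one compute step, by Lemma 3.

For $j\ge1$ it runs four rounds $\rho=0,1,2,3$, recomputing neighbouring cells as in the usual ghost-zone method for stencils. Round $\rho$ calls Advance$(j-1,y,4p+\rho)$ for all
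$$4x-3+\rho\le y\le4x+6-\rho.$$
The trees needed in round 0 are the twelve input subtrees. Those needed in a later round are the outputs of the previous round. The required parent windows belong to $(j,x-1),(j,x),(j,x+1)$ at step $p$, and they stay in the fourth quadrant throughout. Round 3 returns the four subtrees of the result.

Each round has at most ten calls. They run concurrently on distinct subclusters of side $h/4$, chosen among the twelve in the first three quadrants. *During round 0, the fourth quadrant updates the root by Lemma 3.* This update uses only input data, so it does not wait for any recursive call.

One rearrangement before each round supplies its inputs. The first also copies the twelve child states to the fourth quadrant. A final rearrangement puts the result in place. Each rearrangement moves $O(1)$ subtrees and $O(1)$ matrices of $O(h)\times O(h)$ tiles. Data that are no longer needed are discarded.

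*Memory.* While recursive calls run, the caller keeps data only in the fourth quadrant, which those calls never use. Storage therefore does not accumulate along the recursion. Every PE holds $O(b^2)$ words, and every exchange moves $O(b^2)$ words per PE, uniformly in $j$.

*Schedule.* By Lemmas 2 and 3, there is an absolute constant $c\ge1$ such that, for every $j\ge1$, the root update fits in $\Lambda_{2j+c-2}$. We claim that Advance at scale $j$ fits in $\Lambda_{2j+c}$, with the same $c$.

This is clear for $j=0$. For $j\ge1$, each round fits in $\Lambda_{2j+c-2}$ by induction, because its calls and the root update use disjoint clusters. Expanding (2) twice shows that $\Lambda_{2j+c}$ contains four successive copies of $\Lambda_{2j+c-2}$. Before, between and after them are sweeps of index at least $2j+c-1\ge2j$. These sweeps carry the five rearrangements, which proves the claim.

*Starting.* Let $h_*=4^J$ be the least power of four with $h_*\ge\nu$. Start the cells of scale $J$ at step $-32$, so that a cell of scale $j\le J$ starts at the step $p$ with $ph=-32h_*$. All its stored transformations are then identities. If its window contains a row of index less than $\nu$, then $16xh<5h_*$, and all column indices of the window are less than
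$$\tfrac52h_*-16h_*+12h_*<0.$$
So every initial window is zero, and the initial trees can be created locally.

*Finishing.* For $p\le2$, the parent window required at scale $J$ is a submatrix of $X(t)$ with $t\le-8h_*$, that is, of $A$. Hence $\mathcal T(J,0,3)$ is obtained from the initial trees with $|x|\le35$ by $O(1)$ successive calls to Advance, on a cluster of side $h_*\le2\nu$. Its root stores rows $[0,16h_*)$ of $E_J[0]$ and $E_J[1]$. All gates have times in $(-h_*,h_*]$, so $E=E_J[1]E_J[0]$. Two more products give $E$ and $EA$. ∎

### 4.2 LA-QR and LA-LU

*Proof of Theorem 1.* By Theorem 6 and Lemma 2, basic QR and row selection are regular. Moving the selected rows to the top is a broadcast of the decisions followed by a sort. Basic LU is then regular by Lemma 2(4).

Consider panel $i$, for $1\le i\le K$. In LA-QR, multiplying the trailing matrix by $V^T$ and $V$ takes $2(K-i)^2$ block products. In LA-LU, the trailing update takes $(K-i)^2$ block products. Each product costs $2m^3/P$ flops, and $\sum_i(K-i)^2\le K^3/3$. These products contribute at most $\frac43n^3/P$ and $\frac23n^3/P$ respectively.

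All other arithmetic consists of $O(K)$ regular operations per panel. It contributes $O(K^2m^3/P)=O(n^3/(KP))$ flops. The row movements of LA-LU take $O(K^2)$ sorts of two stacked blocks per panel, and no floating-point operations.

Each algorithm is thus a sequence of $O(K^3)$ regular operations. Lemma 5 with $m=n/K$ gives the bounds on $W_k$ and $S_k$. At any time $O(K^2)$ blocks are stored, which is $O(n^2/P)$ words per PE. ∎

## 5 Numerical stability

### 5.1 Backward stability of LA-QR

We use the standard model of floating-point arithmetic, with unit roundoff $\mathbf u$ and no overflow or underflow. We assume that identical operations on identical operands give identical results on all PEs.

**Theorem 7.** *There are absolute constants $C,c$ such that, under the assumptions of Theorem 1 and for $Cn^c\mathbf u\le1$, LA-QR computes an upper triangular $\hat R$ with*
$$\|A-\tilde Q\hat R\|_2\le Cn^c\mathbf u\,\|A\|_2.$$
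*Here $\tilde Q$ is exactly orthogonal and lies within $Cn^c\mathbf u$ of the matrix represented by the computed factors. No assumption is made on the rank or conditioning of $A$.*

*Proof.* Consider basic QR first, with $\|A\|_2=1$.

*Duplicated computations agree.* Evaluate (3) and (4) from right to left. Sum block products in increasing order of the inner index, and always use the same routine for blocks of a given size. The factors in these formulas depend on $j$ and $p$, but not on $x$. By induction on the updates, cells of the same scale that compute the same block at the same step perform the same operations on the same operands. In particular all copies of a gate agree, and each time $t$ has one well-defined computed matrix $\hat G_t$.

*Local errors.* We use two standard facts, with $\delta=O(n^3\mathbf u)$ [17, Chapters 3 and 19]. First, a computed product satisfies $\|\mathrm{fl}(YZ)-YZ\|_2\le\delta\|Y\|_2\|Z\|_2$. Second, a computed Householder gate is within $\delta$ of an exactly orthogonal gate that triangularizes its input up to relative error $\delta$. Let $\tilde G_t$ consist of these orthogonal gates.

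*Products.* Suppose two computed matrices are within $(1+\delta)^a-1$ and $(1+\delta)^{a'}-1$ of matrices of norm at most 1. Then their computed product is within $(1+\delta)^{a+a'+1}-1$ of the exact product.

Every computed transformation or window is part of a floating-point product, in some bracketing, of consecutive $\hat G_t$ and possibly $A$. Fewer than $2\nu$ of the $\hat G_t$ differ from the identity, and multiplication by the identity is exact. All these quantities are therefore within
$$\eta=(1+\delta)^{4\nu}-1=O(n\delta)$$
of the corresponding exact products formed with the $\tilde G_t$.

*Triangularity.* In the exact sequence defined by the $\tilde G_t$, the input of each gate is within $\eta$ of the input from which the gate was computed. Its output is thus within $O(\eta)$ of upper triangular form. Return to the sequential order of the gates. Pass $k$ leaves a part of norm $O(\nu\eta)$ below the diagonal in tile column $k$. Later passes act orthogonally on tile rows beyond $k$ and preserve that norm. After the last tile is factored, discarding the entries below the diagonal causes an error $n^{O(1)}\mathbf u$. This proves the theorem for basic QR.

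*Panels.* Apply this result to the at most $K$ basic factorizations of a panel. The computed $V$ and $Z$ are within $n^{O(1)}\mathbf u$ of matrices with exactly orthonormal columns. For these matrices, the identities in steps 1 and 2 hold with relative error $n^{O(1)}\mathbf u$. They define an exactly orthogonal $\tilde\Omega$, and the computed panel step equals multiplication by $\tilde\Omega^T$ up to relative error $n^{O(1)}\mathbf u$. Summing over the $K\le n$ panels finishes the proof. ∎

### 5.2 Growth factor of LA-LU

**Theorem 8.** *In exact arithmetic, under the assumptions of Theorem 1, LA-LU returns $\Pi A=LU$ with $L$ unit lower triangular and*
$$\max(\|L\|_2,\|L^{-1}\|_2)\le n^{\frac12\log_2n+O(K\log2K)}.$$
*The growth factor of Gaussian elimination on $\Pi A$ is at most $n^{\log_2n+O(K\log2K)}$.*

*Proof.* Write $\lambda(L)=\max(\|L\|_2,\|L^{-1}\|_2)$. Formula (6) gives
$$\lambda(L)\le(1+\|\Gamma\|_2)\max(\lambda(L_1),\lambda(L_2)).$$
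Let $a=\lceil\log_2m\rceil$. By Lemma 4, basic LU on a block satisfies
$$\lambda\le\prod_{i=1}^a2^{i+1}=2^{a(a+3)/2}.$$
Formula (6) also describes each panel step, with $\Gamma$ bounded by (7). Hence
$$\lambda(L)\le\big(1+(4m)^{\log_2K}\big)^K\,2^{a(a+3)/2},$$
which gives the first bound.

Every Schur complement of $\Pi A$ is a product of trailing submatrices of $L$ and $U=L^{-1}\Pi A$. Its entries are therefore at most $\lambda(L)^2\|A\|_2\le n\lambda(L)^2\max_{i,j}|a_{ij}|$ in magnitude. ∎

This bound does not depend on $P$ or $l$. For fixed $K$ it is quasi-polynomial, whereas the worst-case bounds for partial pivoting and CALU are exponential in $n$ [5, 17]. Row orders with polynomial growth are known to exist [18]. The contribution here is to obtain a quasi-polynomial bound within the communication budget (1).

## 6 Conclusion

On platforms whose branching factors are powers of two, QR and row-pivoted LU can meet the bandwidth and latency bounds of [1] at all levels simultaneously. The constant does not depend on the depth, and the flop count can be made arbitrarily close to the classical one.

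The results concern square matrices and memory $\Theta(n^2/P)$. The absolute constants, including the one for memory, are large, and we make no claim about speed on existing machines. For LA-LU we have bounded growth in exact arithmetic only, and have not analysed the rounding errors of the algorithm itself.

## References

1. L. Grigori, M. Jacquelin, A. Khabou. Multilevel communication optimal LU and QR factorizations for hierarchical platforms. arXiv:1303.5837, 2013.
2. D. Irony, S. Toledo, A. Tiskin. Communication lower bounds for distributed-memory matrix multiplication. *J. Parallel Distrib. Comput.* 64, 2004.
3. G. Ballard, J. Demmel, O. Holtz, O. Schwartz. Minimizing communication in numerical linear algebra. *SIAM J. Matrix Anal. Appl.* 32, 2011.
4. J. Demmel, L. Grigori, M. Hoemmen, J. Langou. Communication-optimal parallel and sequential QR and LU factorizations. *SIAM J. Sci. Comput.* 34, 2012.
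5. L. Grigori, J. Demmel, H. Xiang. CALU: a communication optimal LU factorization algorithm. *SIAM J. Matrix Anal. Appl.* 32, 2011.
6. A. Tiskin. Communication-efficient parallel generic pairwise elimination. *Future Gener. Comput. Syst.* 23, 2007.
7. I. Evtushevskaya-Konovalova, A. Tiskin. Communication-efficient parallel Bruhat decomposition. arXiv:2608.07724, 2026.
8. G. Ballard, J. Demmel, L. Grigori, M. Jacquelin, N. Knight. A 3D parallel algorithm for QR decomposition. arXiv:1805.05278, 2018.
9. J. Dongarra, M. Faverge, T. Herault, J. Langou, Y. Robert. Hierarchical QR factorization algorithms for multi-core cluster systems. arXiv:1110.1553, 2011.
10. G. Bilardi, A. Pietracaprina, G. Pucci, M. Scquizzato, F. Silvestri. Network-oblivious algorithms. arXiv:1404.3318, 2014.
11. R. Chowdhury, V. Ramachandran, F. Silvestri, B. Blakeley. Oblivious algorithms for multicores and networks of processors. *J. Parallel Distrib. Comput.* 73, 2013.
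12. A. Sameh, D. Kuck. On stable parallel linear system solvers. *J. ACM* 25, 1978.
13. W. Gardner. Efficient convolution without input-output delay. *J. Audio Eng. Soc.* 43, 1995.
14. J. Poulson. High-performance sampling of generic determinantal point processes. arXiv:1905.00165, 2019.
15. A. Deshpande, L. Rademacher. Efficient volume sampling for row/column subset selection. arXiv:1004.4057, 2010.
16. A. Osinsky. Close to optimal column approximations with a single SVD. arXiv:2308.09068, 2023.
17. N. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.
18. R. Shah, J. Urschel. Entry growth in Gaussian elimination. arXiv:2608.19189, 2026.
19. E. Dekel, D. Nassimi, S. Sahni. Parallel matrix and graph algorithms. *SIAM J. Comput.* 10, 1981.
20. D. Knuth. *The Art of Computer Programming*, vol. 3, 2nd ed., §5.3.4. Addison-Wesley, 1998.

## Appendix: proof of Lemma 2

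Let $s=2^j$.

**Multiplication.** We use the hypercube form of Cannon's algorithm [19]. One sweep gives PE $(u,v)$ the tiles $A_{u,w}$ and $B_{w,v}$ with $w=u\oplus v$. Let $f$ run through the reflected Gray code on $j$ bits, maintain $w=u\oplus v\oplus f$, and accumulate one tile product for each $f$. Flipping bit $i$ of $f$ exchanges tiles of $B$ along $u_i$ and tiles of $A$ along $v_i$. These flips fall in the middle sweeps of the copies of $\Lambda_i$. The algorithm therefore fits in $\Lambda_j$, with $s$ compute steps of $2b^3$ flops.

**Transposition, reversal and broadcast.** Each takes one sweep. For transposition, at each rank $i$, the PEs with $u_i\ne v_i$ send their tile along $u_i$, and the recipients forward it along $v_i$. Tiles are then transposed locally. Reversal flips all bits $u_i$. Broadcast doubles the set of holders along each bit $v_i$.

**Sorting.** Break ties by row index, and sort the $b$ rows of each tile locally. Then apply Batcher's bitonic network to the $s$ tile rows, replacing each comparator by a merge and split of two sorted lists [20]. Phase $i$ uses the bits $u_i,\dots,u_1$, so it fits in $\sigma_i$. The schedule $\Lambda_j$ ends with $\sigma_1\sigma_2\cdots\sigma_j$.

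**Two independent recursive calls.** Run the calls on two quadrants and keep the caller's data on a third, so that memory stays $O(b^2)$ per PE. All instances of the same size run concurrently. For some constant $c$, the descent fits in $\Lambda_{j+c}\Lambda_{j+c-1}\cdots\Lambda_c$. By induction using (2), this is a subsequence of $\Lambda_{j+c+1}$. The same holds for the ascent, so the whole operation fits in $\Lambda_{j+c+2}$. A triangular matrix is inverted by inverting its two diagonal blocks independently and then performing two products. ∎
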